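# Per-Starting-Point Envelope Bounds for Score-Based Diffusion Models: Shared Noise Can Lose an Almost Exponential Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Run a diffusion sampler twice, from two starting points and with the same noise, and let $Z$ be the difference of the outputs. The mean separation $\|\mathbb EZ\|$ depends only on the two output laws. The envelope $\mathbb E\|Z\|$ is what a coupling argument controls. The two coincide in dimension one and nearly coincide in a recent planar experiment. We ask how far apart they can be when the score is exact. For data of radius $\sqrt d$ and a fixed early-stopping time, Gronwall's inequality limits the growth of the envelope to $e^{O(d)}$. We show that the envelope can exceed both the mean separation and the $W_1$ distance by $\exp(d/\mathrm{polylog}\,d)$. The data that achieve this are independent uniform points on a sphere. Just after the sampler begins to commit to individual data points, it repeatedly folds curves of starting points, and each fold multiplies their expected sensitivity by a constant.

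## 1 Introduction

A score-based diffusion model produces a sample by solving a reverse SDE [Song et al., 2021]. The result depends on the starting point $x$ and on the Brownian path. Nguyen and Lauw [2026] study the output law $\mathcal H^x$ for a fixed start, and compare two starts by driving both runs with one Brownian path. The output difference $Z$ yields two numbers, which bracket the Wasserstein distance:
$$\delta:=\|\mathbb EZ\|\ \le\ W_1(\mathcal H^x,\mathcal H^{x'})\ \le\ \mathbb E\|Z\|=:\mathrm{env}.\tag{1}$$

**The envelope gap.** Their diversity certificate uses $\delta$, and their contraction lemma bounds $\delta$ through env. In their Swiss Roll experiment this step costs almost nothing: the two agree to within $0.01$ at every horizon in their Table 3. This suggests two questions.

1. **Tightness.** When must the envelope be close to the mean separation?
2. **Worst case.** With an exact score, how large can the envelope be?

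The familiar instability at a boundary between two modes does not answer the second question. In dimension one, $Z$ keeps its sign, so $\mathrm{env}=\delta$ however strongly individual paths are amplified. A large gap requires the sampler to reverse or turn perturbations many times.

### 1.1 Contributions

- **Baseline bounds** (Theorem 1). For bounded data, $W_1$ is at most polynomially sensitive to the start, and the envelope is at most exponentially sensitive. For product data, $\mathrm{env}\le\sqrt d\,\delta$. These facts are elementary.
- **An almost exponential gap** (Theorem 2, the main result). For $n$ random points on the sphere, over a wide range of $n$, the last inequality in (1) loses a factor $n^{c/\log^{10}d}$. Consequently the worst-case amplification of the envelope is $\exp(d^{1-o(1)})$ (Corollary 1).
- **Long interpolations** (Corollary 2). Interpolating between two Gaussian starts with the noise held fixed can trace an output curve of expected length $\exp(d^{1-o(1)})$, already at the horizon $T=2\log d$.

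**Scope.** We treat the continuous-time Ornstein–Uhlenbeck (OU) sampler with the exact score. The lower bounds are asymptotic in $d$ and concern expectations over the noise.

## 2 Related Work

**Forgetting in law.** Nguyen and Lauw [2026] bound the distance from $\mathcal H^x$ to the data and give a criterion for two such laws to differ. Strasman et al. [2026] prove that the reverse process forgets its initialization in weighted total variation. These results concern output laws, whereas Theorem 2 concerns the shared-noise coupling of those laws.

**Shared-noise flows.** After a change of variables, the exact sampler is the stochastic localization process of Eldan [2013]. Sharing the noise gives the parallel coupling that Klartag and Lehec [2025] use to prove the thin-shell conjecture. Mikulincer and Shenfeld [2024] study the closely related derivative with respect to the noise. For Gaussian mixtures they give an almost sure bound exponential in the squared diameter (their Theorem 1.3). For isotropic log-concave targets they give polylogarithmic moment bounds (their Theorem 1.4). Sarkar [2026] computes the local divergence rate of the probability-flow ODE at a two-mode boundary. None of these works gives a superpolynomial lower bound on the first moment. We show that, for general data, averaging over the noise improves the exponent of the pathwise bound by at most logarithmic factors.

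**Random data and borrowed ideas.** Biroli et al. [2024] describe the collapse of the exact empirical sampler onto one data point as a transition in Derrida's [1981] random energy model. We work just past that transition, and Lemma 1 is a uniform version of the usual energy-level count. Lemma 3 adapts the coupling by change of measure of Arnaudon et al. [2006]. Growth of length by repeated folding is the idea behind Smale's [1967] horseshoe.

## 3 Setting and Preliminaries

**Reverse SDE.** Let the data law $q$ be supported in the centered ball of radius $R$. Let $q_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$, where $X\sim q$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The sampler is
$$dY_t=\big(Y_t+2\nabla\log q_{T-t}(Y_t)\big)dt+\sqrt2\,dB_t,\qquad Y_0=x.$$
It stops at time $T-t_{\min}$ with output $Y^x\sim\mathcal H^x$. Put $Z=Y^x-Y^{x'}$ and $J(x)=\nabla_xY^x$, and define
$$\eta_t=\frac1{2\sinh t},\quad \mathrm{snr}_t=\frac1{e^{2t}-1},\quad \lambda=\frac{\eta_T}{\eta_{t_{\min}}},\quad S=R^2(\mathrm{snr}_{t_{\min}}-\mathrm{snr}_T).$$

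**Localization coordinates.** Set $\theta=R\,\eta_{T-t}Y_t$ and $s=R^2(\mathrm{snr}_{T-t}-\mathrm{snr}_T)$. Let $\pi_{s,\theta}$ be the law of $X/R$ reweighted by $\exp(\langle\theta,u\rangle-\frac12(s+R^2\mathrm{snr}_T)\|u\|^2)$. Write $a$ for its mean and $A=\nabla_\theta a$ for its covariance, so that $0\preceq A\preceq I$. Tweedie's formula and Itô's formula give
$$\theta_s=\theta_0+W_s+\int_0^sa(t,\theta_t)\,dt,\qquad 0\le s\le S,\tag{2}$$
where $W$ is a standard Brownian motion determined by $B$ alone. With $M_s=\partial\theta_s/\partial\theta_0$, we have $J=\lambda M_S$.

We use two standard facts [Klartag and Lehec, 2025, Lemma 2.1 and Proposition 2.5].

- **(F1)** For every continuous path $W$, equation (2) has a unique solution. It is smooth in $\theta_0$, and $\dot M_s=AM_s$. Hence $\|M_sv\|$ is nondecreasing in $s$ and at most $e^s\|v\|$.
- **(F2)** The process $(\theta_s)$ has the law of $(\theta_0+sU+W_s)$, where $U\sim\pi_{0,\theta_0}$ is independent of $W$.

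## 4 Baseline Bounds

**Theorem 1 (Envelope and mean separation).** *For every $q$ as above and all $x,x'$,*
$$\delta\le W_1(\mathcal H^x,\mathcal H^{x'})\le\lambda(1+S)\|x-x'\|,\qquad \mathrm{env}\le\lambda e^S\|x-x'\|.\tag{3}$$
*If $q$ is a product measure, then $\mathrm{env}\le\sqrt d\,\delta$. In particular, $\mathrm{env}=\delta$ when $d=1$.*

The proof is in Appendix A. For $R=\sqrt d$ and fixed $t_{\min}$, $S$ is at most of order $d$. The question is then whether the envelope follows the factor $1+S$ or the factor $e^S$.

## 5 The Gap for Random Data

### 5.1 Statement

Write $\ell=\log d$.

**Theorem 2 (Almost exponential gap).** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\ell^{30}\le\log n\le d/\ell^{25}$. Let $q$ be the empirical measure of $n$ independent uniform points on the sphere of radius $R=\sqrt d$, and put*
$$G=\exp\big(c\,\ell^{-10}\log n\big).$$
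*With probability at least $1-1/d$ over the data, for all $t_{\min}\in[1/d,1]$, $T\ge2\ell$ and $\|x\|\le2\sqrt d$,*
$$\boxed{\ \mathbb E\|J(x)\|_{\rm op}\ \ge\ \lambda G.\ }\tag{4}$$
*Moreover, there is a unit vector $e$ such that, for $x'=x+\sigma e$ and every $0<\sigma\le\exp(T-3S)$,*
$$\boxed{\ \mathrm{env}\ \ge\ G\,\lambda(1+S)\sigma\ \ge\ G\,W_1(\mathcal H^x,\mathcal H^{x'})\ \ge\ G\,\delta.\ }\tag{5}$$

Thus (5) applies to very close starts at ordinary horizons, and to starts at unit distance once $T\ge3S$.

**Corollary 1 (Worst-case exponent).** *Fix $t_{\min}\in(0,1]$ and let $T\ge2\ell$. Let $\mathcal A_d$ be the supremum of $\mathrm{env}/(\lambda\|x-x'\|)$ over distinct starts and data laws in the ball of radius $\sqrt d$. For large $d$,*
$$\frac{c\,d}{2\log^{35}d}\ \le\ \log\mathcal A_d\ \le\ \frac d{2t_{\min}}.$$

**Corollary 2 (Interpolation with fixed noise).** *In the setting of Theorem 2, let $x,x'$ be independent standard Gaussian starts and put $x_\varphi=x\cos\varphi+x'\sin\varphi$. The curve $\varphi\mapsto Y^{x_\varphi}$, $0\le\varphi\le\pi/2$, has expected length at least $\lambda G$.*

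### 5.2 Proof sketch

Appendix B contains the complete argument. Call the data points *atoms*, and call the atoms of very small posterior weight the *bulk*. Just past the collapse transition, a run that has not yet committed sees a slowly decaying bulk, from which an atom occasionally rises.

**Step 1. One transition becomes two.** Suppose a perturbation moves posterior mass from the bulk to an atom $u$. Posterior weights are martingales, and most runs commit within one time window. At the end of the window, the mass gained by $u$ is therefore matched by mass lost by other individual atoms.

**Step 2. The two transitions separate.** The log-weights of two atoms have total drift at most zero. Once their noise has fallen far enough, at least one of them sinks into the bulk. A curve of starts can then pass from one atom to the other only through the bulk, so it crosses two atom–bulk interfaces.

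**Step 3. Each interface can be used again.** Remaining on an interface stretches the perturbation along the atom involved. This restores the hypothesis of Step 1, and the expected sensitivity grows by a factor $3/2$ per window.

**Step 4. Iteration.** There are at least $c\,\ell^{-10}\log n$ windows. Reaching the first one costs only a factor $\exp(-C\ell^{-12}\log n)$ in probability.

## 6 Discussion

**Coupling arguments.** A $W_1$ bound obtained by estimating $\mathbb E\|Z\|$ cannot be polynomial in $d$ for all bounded data. The loss in (5) belongs to the coupling itself, so a sharper contraction estimate cannot remove it.

**Discretization.** For fixed data, horizon and starts, the Euler–Maruyama outputs converge in $L^2$ as the step size tends to zero. The gap in (5) therefore persists, with $G/2$, for all sufficiently small steps.

**What is not proved.** We have not shown that $\log\mathcal A_d$ is of exact order $d$, and we have not optimized the logarithmic powers. The proof uses rare noise paths and makes no claim about a typical seed. The separations in (5) lie far below the level needed for a positive diversity certificate, so the theorem does not locate the certificate crossing.

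**Conclusion.** The agreement between envelope and mean separation is exact on the line and can fail by a factor $\exp(d^{1-o(1)})$ for an exactly scored random data set.

## A Full Proof of Theorem 1

Let $f$ be 1-Lipschitz. The derivative of $\theta\mapsto\int f\,d\pi_{0,\theta}$ in direction $v$ is $\mathrm{Cov}(f(U),\langle v,U\rangle)$. Its absolute value is at most $\|v\|$, because $\|U\|\le1$. Hence $W_1(\pi_{0,\theta_0},\pi_{0,\theta_0'})\le\|\theta_0-\theta_0'\|$. By (F2), the laws of $\theta_S$ and $\theta_S'$ are within $(1+S)\|\theta_0-\theta_0'\|$ in $W_1$. Rescaling gives the first part of (3), and (F1) gives the second.

For product data, the coordinates of (2) solve separate scalar equations. By uniqueness each $Z_i$ has the sign of $x_i-x_i'$. Therefore $\mathbb E\|Z\|\le\sum_i|\mathbb EZ_i|\le\sqrt d\,\delta$. ∎

## B Full Proof of Theorem 2

Throughout, $d$ is large. The constants $C$ and $c$, and those implicit in $O(\cdot)$ and $o(\cdot)$, are absolute. The atoms $u,z$ are the data points divided by $\sqrt d$. They have unit norm, so (2) is time-homogeneous.

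| Notation | Meaning |
|---|---|
| $\Xi(\theta)$, $p_u(\theta)$ | $\sum_ue^{\langle\theta,u\rangle}$ and $e^{\langle\theta,u\rangle}/\Xi(\theta)$ |
| $\rho$ | density of one coordinate of a uniform unit vector, $\rho(t)\propto(1-t^2)^{(d-3)/2}$ |
| $y$, $K$ | the solution of $n\int_y^1\rho=1$, and $K=dy^2$ |
| $r_0$ | $-(\log\rho)'(y)=(d-3)y/(1-y^2)$ |
| $\epsilon(\theta)$ | $1-r_0/\lVert\theta\rVert$, the distance past collapse |
| $\zeta(\theta)$ | $e^{y\lVert\theta\rVert}/\epsilon(\theta)$, the nominal weight of the bulk |
| $\Phi(\theta,v)$ | $\max_u\lvert\langle\nabla p_u(\theta),v\rangle\rvert$ |
| $v_s$, $\beta$ | $M_sv$, and the constant $10^{-8}$ |

The bounds $\rho(y+1/d)/d\le\int_y^1\rho\le e^{-dy^2/2}$ give
$$\log n=\tfrac K2+O(Ky^2+\ell),\qquad K\ge\ell^{30},\qquad y=o(\ell^{-12}),\qquad r_0=dy\,(1+O(y^2)).\tag{6}$$

**Definition 1 (Interface state).** A pair $(\theta,v)$ is an *interface state* if $\Xi(\theta)\le80\,\zeta(\theta)$ and $\|v\|\le80\,\Phi(\theta,v)$.

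### B.1 Lemmas

**Lemma 1 (Uniform regularity of the data).** *With probability at least $1-1/d$, both of the following hold.*

*(a) Distinct atoms satisfy $|\langle u,z\rangle|\le2y$.*

*(b) Let $\epsilon=\epsilon(\theta)\in[\frac12\ell^{-6},2\ell^{-5}]$ and $6\ell\le j\le\ell^7$. Then those of the numbers $e^{\langle\theta,u\rangle}/\zeta(\theta)$ that are at most $e^{-j}$ have sum $e^{-\epsilon j}(1+O(\epsilon\ell))$.*

*Proof.* By a union bound and (6), part (a) fails with probability at most $n^2e^{-2K}\le e^{-K/2}$.

For (b), let $r=\|\theta\|$ and define the *depth* of $u$ as $j_u=ry-\langle\theta,u\rangle$. Then $e^{\langle\theta,u\rangle}/\zeta(\theta)=\epsilon e^{-j_u}$. The depths have intensity $\mu(t)=(n/r)\rho(y-t/r)$.

The function $\log\mu$ is concave and has slope $1-\epsilon$ at zero. Its second derivative is $O(1/K)$ on $|t|\le\ell^8$. Since $\int_{-\infty}^0\mu=1$, it follows that
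$$\mu(t)\le(1+O(\epsilon))\,e^{(1-\epsilon)t}\quad\text{for all }t,\tag{7}$$
with a matching lower bound for $|t|\le\ell^8$. Put $\bar N(t)=\int_{-\infty}^t\mu$. For $5\ell\le k\le\ell^7$ we obtain
$$\bar N(k)=(1+O(\epsilon))e^{(1-\epsilon)k}\ge d^4,\qquad\int_k^\infty e^{-t}\mu(t)\,dt=(1+O(\epsilon))\frac{e^{-\epsilon k}}{\epsilon}.\tag{8}$$

We apply the relative Vapnik–Chervonenkis inequalities [Boucheron et al., 2005, Theorem 5.1] to halfspaces. With probability at least $1-2e^{-d}$, the count $N_H$ of every halfspace and its mean $\bar N_H$ satisfy
$$|N_H-\bar N_H|\le2\sqrt{\max(N_H,\bar N_H)\big((d+1)\log(2n+1)+d+\log4\big)}.$$
The last bracket is at most $d^2$. Thus $N(t):=\#\{u:j_u<t\}$ equals $(1+O(1/d))\bar N(t)$, simultaneously for all $\theta$ in the stated range and all $t\ge5\ell$. Now
$$\sum_{j_u\ge k}e^{-j_u}=\int_k^\infty e^{-t}\big(N(t)-N(k)\big)dt.$$
Replacing $N$ by $\bar N$ changes this by at most $(C/d)\big(\int_k^\infty e^{-t}\mu+2e^{-k}\bar N(k)\big)$. Apply (8) with $k=j-\log(1/\epsilon)$. ∎

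From now on, fix a data set satisfying Lemma 1. Let $a_u$ be the posterior mean conditioned on not being $u$, and put $\alpha_u=p_u(1-p_u)\|u-a_u\|^2$. Then
$$\nabla p_u=p_u(u-a)=p_u(1-p_u)(u-a_u),\qquad \tfrac89\le\|u-a_u\|^2\le4.$$
In particular $\Phi(\theta,v)\le\|v\|/2$. Along (2), Itô's formula gives $dp_u=\langle\nabla p_u,dW\rangle$.

**Lemma 2 (One-atom estimates).** *For any set $\mathcal D$ of atoms, $\|\sum_{z\in\mathcal D}p_zzz^{\mathsf T}\|_{\rm op}\le\max_{\mathcal D}p_z+2y$. For every atom $u$,*
$$\|A\|_{\rm op}\le\alpha_u+\max_{z\ne u}p_z+2y.\tag{9}$$
*From any initial point,*
$$\mathbb E\exp\int_0^s\alpha_u\le1+s,\qquad\mathbb P\big(\tfrac1{40}\le p_u(\theta_s)\le\tfrac{39}{40}\big)\le Ce^{-s/9}.\tag{10}$$

*Proof.* The nonzero eigenvalues of $\sum_{\mathcal D}p_zzz^{\mathsf T}$ are those of the matrix $(\langle z,z'\rangle p_{z'})$, whose absolute row sums are at most $p_z+2y$. The law of total covariance gives
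$$A\preceq p_u(1-p_u)(u-a_u)(u-a_u)^{\mathsf T}+\sum_{z\ne u}p_zzz^{\mathsf T},$$
and (9) follows.

Let $g=p_u(1-p_u)$. By Itô's formula, $g$ has drift $-\alpha_ug$, so $g\exp\int\alpha_u$ is a martingale. Since $\alpha_u\le4g$, the derivative of $\mathbb E\exp\int_0^s\alpha_u$ is at most $4g(\theta_0)\le1$. Similarly, $\sqrt g$ has drift $-\frac18\|u-a_u\|^2\sqrt g\le-\frac19\sqrt g$. Markov's inequality completes (10). ∎

The next lemma discards a small set of noise paths at a small cost in *signed* sensitivity, even if $v_\tau$ is very large on that set.

**Lemma 3 (Discarding rare noise).** *Let $\tau\ge1$, and let $f$ be smooth and bounded with bounded gradient. Let $\mathcal E\subset C([0,\tau],\mathbb R^d)$ have Wiener measure at least $1-\beta$. Put $\chi(\omega)=(1-\mathrm{dist}(\omega,\mathcal E))_+$, using the uniform norm. Then*
$$\big|\mathbb E\langle\nabla f(\theta_\tau),v_\tau\rangle\big|\le2\|v\|\,\|f(\theta_\tau)\|_{L^2},$$
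$$\big|\mathbb E\big[(1-\chi(W))\langle\nabla f(\theta_\tau),v_\tau\rangle\big]\big|\le6\sqrt\beta\,\|v\|\,\|f\|_\infty.$$

*Proof.* For $t>0$, let $\theta^t$ solve (2) from $\theta_0+tv$, and set $\tilde\theta_s=\theta^t_s-t(1-s)_+v$. Then $\tilde\theta_\tau=\theta_\tau^t$. Also $\tilde\theta$ solves (2) from $\theta_0$ with noise $W^t=W+k$, where
$$\dot k_s=\big(tv+a(\tilde\theta_s+t(1-s)v)-a(\tilde\theta_s)\big)\mathbf 1_{s\le1},\qquad\|\dot k_s\|\le2t\|v\|.$$
The drift $\dot k$ is an adapted functional of $W^t$. By Girsanov's theorem, the law of $W^t$ has a density $D_t$ relative to Wiener measure, and $\mathbb E(D_t-1)^2\le e^{4t^2\|v\|^2}-1$.

Write $\hat f(\omega)$ for the value of $f(\theta_\tau)$ with start $\theta_0$ and noise $\omega$. For bounded $\psi$,
$$\mathbb E\big[\psi(W)(f(\theta^t_\tau)-f(\theta_\tau))\big]=\mathbb E\big[(\psi(W)-\psi(W^t))\hat f(W^t)\big]+\mathbb E\big[\psi\hat f\,(D_t-1)\big].$$
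The second term is at most $(2t\|v\|+o(t))\|\psi\hat f\|_{L^2}$ in absolute value. The first term vanishes when $\psi=1$.

When $\psi=1-\chi$, the function $\psi$ is 1-Lipschitz and vanishes on $\mathcal E$. The first term is then at most $2t\|v\|\|f\|_\infty(2\beta+O(t))$ in absolute value, and $\|\psi\hat f\|_{L^2}\le\sqrt\beta\|f\|_\infty$. Divide by $t$ and let $t\downarrow0$. Dominated convergence applies by (F1). ∎

**Lemma 4 (The bulk decays slowly).** *Let $\epsilon=\epsilon(\theta_0)\in[\ell^{-6},\ell^{-5}]$, $r=\|\theta_0\|$, $\tau=80/\epsilon$ and $0\le s\le\tau$. Suppose $\theta=\theta_0+\omega+b$, where $\|b\|\le2\tau$ and*
$$|\langle\theta_0,\omega\rangle|\le r\tau,\qquad\big|\|\omega\|^2-sd\big|\le\tau d^{2/3}.\tag{11}$$
*Then*
$$\epsilon(\theta)=\epsilon+(1+o(1))\frac{s+O(1)}{2K},\qquad\frac{e^{-s/2}\zeta(\theta)}{\zeta(\theta_0)}=e^{-\epsilon s/2}(1+O(\epsilon)).\tag{12}$$
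*For $k\in\{7,8\}$, those of the numbers $e^{\langle\theta,u\rangle-s/2}/\zeta(\theta_0)$ that are at most $d^{-k}$ have sum*
$$e^{-\epsilon s/2}(1+O(\epsilon\ell)).\tag{13}$$

*Proof.* Expanding the square root gives
$$\|\theta\|=r+\frac{sd}{2r}+O\Big(\tau+\frac{\tau d^{2/3}}r+\frac{\tau^2d^2}{r^3}\Big).$$
By (6), $dy/r=(1-\epsilon)(1+O(y^2))$. Therefore
$$y(\|\theta\|-r)=\tfrac12(1-\epsilon)s+O(y\tau+\tau d^{-1/3}+\tau^2/K)=\tfrac12(1-\epsilon)s+O(\epsilon).$$
The identity $\epsilon(\theta)-\epsilon=r_0(\|\theta\|-r)/(r\|\theta\|)$ gives the first part of (12). In particular $\epsilon(\theta)/\epsilon=1+O(\epsilon)$, which gives the second part. For (13), apply Lemma 1(b) at $\theta$ with $j=k\ell+O(1)$. ∎

**Notation for one window.** In Lemmas 5–7, fix an interface state $(\theta_0,v)$ with $\epsilon=\epsilon(\theta_0)\in[\ell^{-6},\ell^{-5}]$. Put
$$\tau=80/\epsilon,\qquad t_i=\tau-(3-i)\ell^2\quad(i=0,1,2),\qquad\Lambda=(\log\tau)^2.$$
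Then $\Lambda\to\infty$, $\Lambda=O((\log\ell)^2)$, $y\tau=o(1)$ and $\sqrt\epsilon\,\ell^2=o(1)$. Fix the constants $c_0=e^{-40}/2$, $c_1=c_0/100$ and $k_0=\lceil960/(c_1\beta)\rceil$.

For a path $\omega$, define the *free weights* and *entry times*
$$L_u(s)=\frac{e^{\langle\theta_0+\omega_s,u\rangle-s/2}}{\zeta(\theta_0)},\qquad T_u=\inf\Big\{s:L_u(s)+\int_0^sL_u\ge c_1\Big\}.$$
Call $u$ a *candidate* if $T_u\le t_1$. Let $\mathcal E$ be the set of paths starting at zero that satisfy the following conditions.

- **(E1)** Condition (11) holds for $\omega_s$ at every $s\le\tau$.
- **(E2)** There are at most $k_0$ candidates.
- **(E3)** $\sup_{s\le\tau}\sum_uL_u(s)\le\Lambda$ and $\int_0^\tau\min(1,\max_uL_u)\le\Lambda$.
- **(E4)** For each candidate $u$ and $T_u\le s\le s'\le\tau$, we have $|\langle\omega_{s'}-\omega_s,u\rangle|\le\Lambda+(s'-s)/16$.
- **(E5)** For distinct candidates with $T_u\le T_z$, some $s\in[T_z,T_z+\Lambda^3]$ satisfies $\langle\omega_s-\omega_{T_z},u+z\rangle\le-21\Lambda$.
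- **(E6)** On $[t_1,\tau]$, we have $H(s):=\sum_uL_u(s)\mathbf 1\{L_u(s)>d^{-8}\}\le\sqrt\epsilon$.

**Lemma 5 (Typical noise).** *The set $\mathcal E$ has Wiener measure at least $1-\beta$.*

*Proof.* Under Wiener measure each $L_u$ is an exponential martingale, and $\sum_uL_u(0)\le80$.

*(E1).* This fails with probability $O(1/d)$, by a Gaussian tail bound and Doob's $L^6$ inequality for $\|\omega_s\|^2-sd$.

*(E2).* For a scalar Brownian motion $B$, the integral $\int_0^\infty e^{B_s-s/2}ds$ has the law of $2/\mathbf e$, where $\mathbf e$ is standard exponential [Dufresne, 1990]. Together with Doob's inequality, this gives $\mathbb P(T_u<\infty)\le6L_u(0)/c_1$. The expected number of candidates is at most $480/c_1$, so (E2) fails with probability at most $\beta/2$.

*(E3).* The first bound fails with probability at most $80/\Lambda$. The Green function of Brownian motion with drift $-\frac12$ shows that $L_u$ spends expected time at most $2L_u(0)/l$ above level $l$. The integral in (E3) therefore has mean at most $\int_0^1\min(\tau,160/l)\,dl=O(\log\tau)=o(\Lambda)$.

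*(E4) and (E5).* Order the atoms by entry time, breaking ties by a fixed rule, and apply the strong Markov property at the first $k_0$ entries. Condition (E4) fails for one of these atoms with probability at most $C\tau e^{-c\Lambda}=o(1)$. Since $\|u+z\|\ge1$, the reflection principle shows that (E5) fails for one of their pairs with probability $O(\Lambda^{-1/2})$.

*(E6).* Let $\mathcal B=\{u:L_u(t_0)>d^{-8}\}$. Outside probability $80/d$, we have $\sum_uL_u(t_0)\le d$, and hence $|\mathcal B|\le d^9$. The maximal inequality for the supermartingale $\sqrt{L_u}$ gives
$$\mathbb P\Big(\sup_{s\ge t_1}L_u(s)>d^{-2}L_u(t_0)\ \Big|\ \mathcal F_{t_0}\Big)\le d\,e^{-\ell^2/8}.$$
So there is an event $\mathcal G$, of probability $1-O(1/d)$, on which (E1) holds and $\sum_{u\in\mathcal B}L_u\le1/d$ throughout $[t_1,\tau]$.

The process $m(s)=\sum_{u\notin\mathcal B}L_u(s)$ is a nonnegative martingale for $s\ge t_0$. On $\mathcal G$, formula (13) gives $m(t_0)\le2$ and
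$$m(s)-m(t_0)=H(s)+O(\epsilon\ell^2),\qquad t_1\le s\le\tau.$$
Consider the centered martingale $\Delta_s=(m(s)-m(t_0))\mathbf 1\{m(t_0)\le2\}$. It is always at least $-2$, and $\Delta_\tau\ge-C\epsilon\ell^2$ on $\mathcal G$. Hence $\mathbb E\Delta_\tau^+=\mathbb E\Delta_\tau^-\le C\epsilon\ell^2$. By Doob's inequality, $\sup_s\Delta_s\ge\sqrt\epsilon/2$ has probability at most $C\sqrt\epsilon\,\ell^2$. Thus (E6) fails with probability $o(1)$. ∎

Along the actual solution of (2), put $w_u(s)=e^{\langle\theta_s,u\rangle-s/2}/\zeta(\theta_0)$. The next lemma is deterministic.

**Lemma 6 (At most one survivor).** *Suppose $W$ is within uniform distance $1$ of some $\omega\in\mathcal E$, and define $L_u$ and $T_u$ from $\omega$. Then $p_u\le w_u/c_0$ on $[0,\tau]$.*

*There is also a union $\mathcal J\subset[0,t_2)$ of at most $k_0$ intervals with integer endpoints, of total length at most $C\Lambda^3$, with the following property. On each component $I$ of $[0,\tau]\setminus\mathcal J$, all atoms except at most one, the survivor of $I$, satisfy*
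$$w_z\le e^3L_z+e^{-2\Lambda}\mathbf 1\{z\text{ is a candidate}\}.\tag{14}$$
*A survivor has $p_u\ge1/d$ at the left endpoint of $I$. If the survivor of the last component has $p_u(\theta_\tau)\ge1/40$, then $p_u(\theta_{t_2})\ge1/d$.*

*Proof.* Lemma 4 applies with $b=W_s-\omega_s+\int_0^sa$. By (13), $\sum_uw_u\ge c_0$, which proves the first claim. By Lemma 1(a),
$$\log w_u(s)=\log L_u(s)+\Pi_u(s)+\mathrm{err}_u(s),\qquad\Pi_u(s):=\int_0^sp_u,\qquad|\mathrm{err}_u|\le1+2y\tau\le2.\tag{15}$$

*(i) Before entry.* For $s\le T_u$ we have $\int_0^sL_u\le2c_1$. By (E6), the same bound holds for a noncandidate at every $s\le\tau$. From (15), $\dot\Pi_u\le e^2L_ue^{\Pi_u}/c_0$. Hence $1-e^{-\Pi_u}\le2e^2c_1/c_0<\frac12$ at these times, and so $w_u\le e^3L_u$. In particular, $\log w_u(T_u)\le\Lambda$ for each candidate.

*(ii) Elimination is permanent.* For a candidate and $T_u\le s\le s'$, (15) and (E4) give
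$$\Big|\log\frac{w_u(s')}{w_u(s)}-\int_s^{s'}\big(p_u-\tfrac12\big)\Big|\le2\Lambda+\frac{s'-s}{16}.\tag{16}$$
Say that $u$ is *eliminated* once $\log w_u\le-4\Lambda$ at some time $s\ge T_u$. While $\log w_u\le-\Lambda$, we have $p_u\le1/4$. So (16) and continuity keep $\log w_u\le-2\Lambda$ at all later times.

*(iii) Of two candidates, one is eliminated.* Let $T_u\le T_z$ and put $g=\log(w_u/w_z)$.

Suppose $g(T_z)\ge10\Lambda$. While $g\ge0$, its drift $p_u-p_z$ in (16) is nonnegative. Hence $g\ge10\Lambda-4\Lambda-5\Lambda=\Lambda$ throughout $[T_z,T_z+40\Lambda]$. On that interval $p_z\le1/4$, so
$$\log w_z(T_z+40\Lambda)\le\Lambda+2\Lambda-\tfrac3{16}\cdot40\Lambda<-4\Lambda.$$

Suppose instead $g(T_z)<10\Lambda$. Then $\log w_u+\log w_z\le12\Lambda$ at time $T_z$. The drift of this sum in (15) is $p_u+p_z-1\le0$. At the time supplied by (E5), the sum is therefore at most $12\Lambda-21\Lambda+8\le-8\Lambda$.

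In both cases, one of the two atoms is eliminated by time $T_z+\Lambda^3$.

*(iv) Conclusion.* Let $\mathcal J$ be the union of the intervals $[\lfloor T_u\rfloor,\lceil T_u+\Lambda^3\rceil]$ over the candidates. At the left endpoint of a component $I$, at most one candidate has entered without being eliminated, by (iii). This is the survivor. No candidate enters inside $I$, so (i) and (ii) give (14).

By (14) and (E3), the other atoms have total weight at most $C\Lambda$. Until it is eliminated, the survivor has $w_u>e^{-4\Lambda}$, and hence $p_u\ge1/d$. An eliminated atom cannot return to $p_u\ge1/40$, by (ii). This proves the last two claims. ∎

**Lemma 7 (Growth in one window).** *Let $\mathcal R$ be the event that $(\theta_\tau,v_\tau)$ is an interface state and $0\le\epsilon(\theta_\tau)^2-\epsilon^2\le160/K$. Then*
$$\mathbb E\big[\Phi(\theta_\tau,v_\tau)\mathbf 1_{\mathcal R}\big]\ge\tfrac32\,\Phi(\theta_0,v).$$

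*Proof.* Write $\Phi_0=\Phi(\theta_0,v)$. After replacing $v$ by $-v$ if necessary, choose an atom $u_0$ with $\langle\nabla p_{u_0}(\theta_0),v\rangle=\Phi_0$.

*(i) Most runs commit.* Use the representation (F2). Lemma 1(b) gives $\Xi(\theta_0)\ge(1-o(1))\zeta(\theta_0)$ and, with $j=\tau/4$,
$$\mathbb P\big(w_U(0)\le e^{-\tau/4}\big)\le e^{-20}+o(1).$$
Outside this event, $\log w_U(\tau)=\log w_U(0)+\tau/2+\langle W_\tau,U\rangle$ exceeds $\tau/8$ with probability $1-o(1)$. Given $U$, the other weights have total mean at most $80e^{2y\tau}$. Hence
$$\mathbb P\big(\max_up_u(\theta_\tau)\ge1-\beta\big)\ge1-\beta.\tag{17}$$

*(ii) The signed sensitivity doubles.* Choose a smooth function $\phi$ with $\phi=0$ on $[0,\frac1{40}]$, $\phi=1$ on $[\frac{39}{40},1]$ and $0\le\phi'\le1.1$. Put
$$F=\phi(p_{u_0})-\sum_{u\ne u_0}\phi(p_u),\qquad f=F-(2p_{u_0}-1).$$
Then $|F|\le1.1$ and $|f|\le2.1$. On the event in (17), $|f(\theta_\tau)|\le2\beta$. Thus $\|f(\theta_\tau)\|_{L^2}\le3\sqrt\beta$.

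Differentiating the identity $\mathbb Ep_{u_0}(\theta_\tau)=p_{u_0}(\theta_0)$ gives $\mathbb E\langle\nabla p_{u_0}(\theta_\tau),v_\tau\rangle=\Phi_0$. Apply the first bound of Lemma 3 to $f$ and the second to $F$, with $\mathcal E$ from Lemma 5. Since $\|v\|\le80\Phi_0$,
$$\mathbb E\big[\chi(W)\langle\nabla F(\theta_\tau),v_\tau\rangle\big]\ge2\Phi_0-13\sqrt\beta\,\|v\|\ge1.8\,\Phi_0.\tag{18}$$
It remains to show that almost all of (18) comes from interface states.

*(iii) A polynomial bound at time $t_2$.* Suppose $\chi(W)>0$, so that Lemma 6 applies. On $\mathcal J$, use $\|A\|_{\rm op}\le1$. On a component with a survivor, use (9). On a component without one, use $\|A\|_{\rm op}\le\max_zp_z+2y$. By (14) and (E3), the terms involving nonsurvivors integrate to $O(\Lambda)$. Therefore
$$\log\frac{\|v_{t_2}\|}{\|v\|}\le C\Lambda^3+\sum_I\int_{I\cap[0,t_2]}\alpha_{u_I},$$
where $I$ ranges over the components that have a survivor $u_I$.

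The intervals and survivors may depend on the future, so we sum over all possibilities. Define the $\mathcal F_{t_2}$-measurable variable
$$V=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\ \sum_{u:\ p_u(\theta_{\inf I})\ge1/d}\exp\int_I\alpha_u.$$
Here $\mathcal I$ ranges over families of at most $k_0+1$ nonoverlapping subintervals of $[0,t_2]$ with endpoints in $\mathbb Z\cup\{t_2\}$. The empty family contributes $1$. Since $e^{C\Lambda^3}\le d$,
$$\|v_{t_2}\|\le d\,V\|v\|\quad\text{on }\{\chi(W)>0\}.\tag{19}$$
Each inner sum has at most $d$ terms, all selected at time $\inf I$. By (10), its conditional mean given $\mathcal F_{\inf I}$ is at most $d(1+\tau)$. Successive conditioning gives $\mathbb EV\le d^C$.

Let $\mathcal N$ be the event that some atom has $p_u(\theta_{t_2})\ge1/d$ and $p_u(\theta_\tau)\in[\frac1{40},\frac{39}{40}]$. By (10), $\mathbb P(\mathcal N\mid\mathcal F_{t_2})\le Cd\,e^{-\ell^2/9}$. Consequently
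$$d\,\mathbb E[V\mathbf 1_{\mathcal N}]=o(1).\tag{20}$$

*(iv) Return to an interface state.* Suppose $\chi(W)>0$ and $\nabla F(\theta_\tau)\ne0$. By (14) and (E6), every nonsurvivor has $p_z\le C\sqrt\epsilon$ on $[t_2,\tau]$. So exactly one atom contributes to $\nabla F(\theta_\tau)$, namely the last survivor $u$, and $p_u(\theta_\tau)\in[\frac1{40},\frac{39}{40}]$. By Lemma 6, $\mathcal N$ occurs. Moreover,
$$|\langle\nabla F(\theta_\tau),v_\tau\rangle|\le1.1\,\Phi(\theta_\tau,v_\tau).\tag{21}$$

If $\|v_\tau\|\le2\|v_{t_2}\|$, then $\Phi(\theta_\tau,v_\tau)\le\|v_{t_2}\|$, which is controlled by (19). Suppose instead that $\|v_\tau\|>2\|v_{t_2}\|$. We show that $\mathcal R$ occurs.

At each time in $[t_2,\tau]$, split the nonsurvivors into two groups. Those that are candidates or have $L_z>d^{-8}$ have total weight $\sum w_z\le C\sqrt\epsilon$. Each of the others has $w_z\le e^3d^{-8}\le d^{-7}$, and their contribution to $a$ has squared norm at most $Cd^{-8}+2y$. Hence $\|a-p_uu\|\le C\sqrt\epsilon$. With the first claim of Lemma 2, this gives
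$$\|A-p_u(1-p_u)uu^{\mathsf T}\|_{\rm op}\le C\sqrt\epsilon.$$
Since $\|v_s\|$ is nondecreasing, the component of $v_\tau$ orthogonal to $u$ has norm at most
$$\|v_{t_2}\|+C\sqrt\epsilon\,\ell^2\|v_\tau\|\le0.6\|v_\tau\|.$$
Thus $|\langle u,v_\tau\rangle|\ge0.8\|v_\tau\|$, and
$$\Phi(\theta_\tau,v_\tau)\ge\big(0.8\cdot\tfrac{39}{1600}-o(1)\big)\|v_\tau\|\ge\|v_\tau\|/80.$$

The same splitting and (13) show that the nonsurvivors have total weight at most $(1+o(1))e^{-40}$ at time $\tau$. They carry at least $1/40$ of the posterior. By (12), $\Xi(\theta_\tau)\le(40+o(1))\zeta(\theta_\tau)$. Finally, (12) gives $\epsilon(\theta_\tau)^2-\epsilon^2=(80+o(1))/K$. So $\mathcal R$ occurs.

*(v) Assembly.* Combining (18)–(21),
$$1.8\,\Phi_0\le1.1\,\mathbb E[\Phi(\theta_\tau,v_\tau)\mathbf 1_{\mathcal R}]+o(1)\|v\|.$$
Since $\|v\|\le80\Phi_0$ and $1.8/1.1>3/2$, the lemma follows. ∎

**Lemma 8 (Reaching the first interface).** *There is a deterministic time $s_*\le2K$ with the following property. If $\|\theta_0\|\le1$, then with probability at least $\exp(-CK\ell^{-12})$ we have $\epsilon(\theta_{s_*})\in[\ell^{-6},3\ell^{-6}]$ and $(\theta_{s_*},u)$ is an interface state for some atom $u$.*

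*Proof.* Put $r_1=r_0/(1-2\ell^{-6})$, $s_1=r_1^2/d$ and $s_*=s_1+1$. We first let $\theta$ be a Brownian motion started at $\theta_0$, and then change measure.

*(i) Time $s_1$.* The law of $\theta_{s_1}$ is within $o(1)$ of $\mathcal N(0,s_1I)$ in total variation. Under the latter law, the radius is $r_1(1+O(d^{-1/3}))$ with probability $1-o(1)$, and the direction is uniform. Given the radius, the depths of the fixed atoms therefore have the intensity $\mu$ of Lemma 1.

Measure weights relative to $\zeta(\theta_{s_1})$. By (7), the expected number of depths below $-\log\ell$ is $O(1/\ell)$. The atoms with depth in $[-\log\ell,7\ell]$ have expected total weight $O(\ell^{-5})$. Together with Lemma 1(b), this shows that with probability $1-o(1)$ the total weight is at most $2$ and every weight is at most $1/2$. Comparing $j=6\ell$ with $j=\ell^2$ in Lemma 1(b), the heaviest atom $u$ has weight at least $e^{-\ell^2}$.

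*(ii) One more unit of time.* Write the next increment as $gu+W^\perp$, with $W^\perp$ orthogonal to $u$. Put $w_z=e^{\langle\theta_{s_*},z\rangle-1/2}/\zeta(\theta_{s_1})$. The condition $w_u\in[1,2]$ restricts $g$ to an interval of length $\log2$ inside $[0,\ell^2+2]$, which has probability at least $e^{-\ell^4}$.

Given such a $g$, the other weights have total mean at most $2e^{2yg}\le2.1$. Lemma 4 applies from $\theta_{s_1}$ with $s=1$, $\omega=W^\perp$ and $b=gu$, except with probability $o(1)$. Thus $\sum_{z\ne u}w_z\in[0.9,5]$ with conditional probability at least $1/2$. In that case
$$\Xi(\theta_{s_*})\le8\,\zeta(\theta_{s_*}),\qquad p_u\in[\tfrac16,0.7],\qquad\langle\nabla p_u,u\rangle\ge\tfrac18.$$
Hence $(\theta_{s_*},u)$ is an interface state, and (12) gives the stated range for $\epsilon$.

*(iii) Change of measure.* By (F2), the solution of (2) has density $e^{-s_*/2}\Xi(\theta_{s_*})/\Xi(\theta_0)$ relative to Brownian motion. Here $\Xi(\theta_0)\le3n$. On the event just constructed, the logarithm of the density is at least
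$$y\|\theta_{s_1}\|-\frac{s_1}2-\log n-C\ \ge\ -\frac{(r_1-dy)^2}{2d}-C\big(Kd^{-1/3}+Ky^2+\ell\big)\ \ge\ -CK\ell^{-12},$$
by (6). Since $\ell^4\le K\ell^{-12}$, the lemma follows. ∎

### B.2 Proof of Theorem 2

The hypotheses give $\|\theta_0\|=\sqrt d\,\eta_T\|x\|\le1$ and $d/7\le S\le d^2$.

On the event of Lemma 8, choose such an atom $u$ by a fixed rule, and follow the tangent vector $v_s=M_sM_{s_*}^{-1}u$ for $s\ge s_*$. By (F1), $\|M_{s_*}^{-1}u\|\le1$. Hence $\|v_s\|\le\|M_S\|_{\rm op}$ for $s\le S$.

Apply Lemma 7 in $k=\lfloor K\ell^{-10}/320\rfloor$ consecutive windows, using the strong Markov property and keeping only the paths on which every event $\mathcal R$ occurs. On these paths, at the start of each window,
$$\ell^{-12}\le\epsilon^2\le9\ell^{-12}+160k/K\le\ell^{-10},$$
so the lemma remains applicable. The last window ends by time $2K+80k\ell^6\le3K\le S$. Initially $\Phi\ge1/80$, and $\Phi\le\|v_s\|$ always. Therefore
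$$\mathbb E\|M_S\|_{\rm op}\ge\frac1{80}\Big(\frac32\Big)^ke^{-CK\ell^{-12}}\ge G^2,\tag{22}$$
provided the constant in the definition of $G$ is small enough. Since $J=\lambda M_S$, this proves (4).

By (22), some coordinate vector $e$ satisfies $\mathbb E\|M_Se\|\ge G^2/d$. Let $\Delta_s$ be the difference of the solutions of (2) corresponding to $x+\sigma e$ and $x$. Then $\|\Delta_s\|\le\exp(s)\|\Delta_0\|$. The second derivative of $a$ is a third central moment on the unit ball, so its norm is at most $2$. Taylor's formula and Gronwall's inequality give
$$\|\Delta_S-M_S\Delta_0\|\le\exp(2S)\|\Delta_0\|^2\le\|\Delta_0\|,$$
where the last step uses $\|\Delta_0\|=\sqrt d\,\eta_T\sigma\le2\sqrt d\exp(-3S)$. Rescaling,
$$\mathrm{env}\ge\lambda\sigma\,(G^2/d-1)\ge G\,\lambda(1+S)\sigma,$$
because $G$ exceeds every fixed power of $d$. Theorem 1 supplies the remaining inequalities in (5). ∎

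### B.3 Proofs of the corollaries

For Corollary 1, take $n=\lfloor\exp(d/\ell^{25})\rfloor$ in (5). The upper bound follows from (3) and $S\le d/(2t_{\min})$.

For Corollary 2, the vectors $x_\varphi$ and $\partial_\varphi x_\varphi$ are independent standard Gaussians for each $\varphi$. The expected length is therefore
$$\frac\pi2\,\mathbb E\|J(x)x'\|\ \ge\ \sqrt{\frac\pi2}\;\mathbb E\|J(x)\|_{\rm op}.$$
Restrict to $\|x\|\le2\sqrt d$, an event of probability $1-o(1)$, and apply (4). ∎
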